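# EXTRAPOLATION BEYOND THE LARGEST OBSERVATION BY THE FIRST MPLE OF GOOD AND GASKINS UNDER RIGHT-CENSORING

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Penalized likelihood; Random censorship; Tail completion; Hazard rate; Mean life; Necessary and sufficient conditions for consistency.

## ABSTRACT

The first maximum penalized likelihood estimator (MPLE) of Good and Gaskins, computed from right-censored data, has a constant hazard rate beyond the largest observation. We determine when this extrapolation is consistent. Censoring is random and independent, the lifetime hazard is Lipschitz, the censoring hazard is bounded, and the two have positive finite limits $a$ and $b$. The penalty weight satisfies $1\le\alpha=o(n)$. Put $p=a/(a+b)$. Under an integrability condition that holds for proportional hazards, the fitted hazard is uniformly consistent on $[0,\infty)$ if and only if $\alpha n^{-p}\to\infty$. The fitted mean life is consistent if and only if $\alpha n^{-p}(\log n)^{(1+p)(2-p)}\to\infty$. Thus, for exponential lifetimes and censoring times and $\alpha$ of the customary order $n^{3/5}$, the fitted mean is consistent exactly when the probability of censoring is *at least* $2/5$.

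## 1. INTRODUCTION

When the largest observation in a life test is censored, the likelihood leaves some probability beyond it without saying where. Quantities such as the mean life then require a truncation or a completion of the tail. Gill (1983) treated the product-limit estimator, and the associated mean, up to the largest observation. Exponential and other parametric tails were attached to that estimator by Brown, Hollander and Korwar (1974), Moeschberger and Klein (1985), and Grama, Tricot and Petiot (2013). Extreme value methods for censored data were studied by Einmahl, Fils-Villetard and Guillou (2008).

Penalized likelihood needs no separate tail model. Good and Gaskins (1971) penalized a density by $\alpha$ times its Fisher information. For complete samples, De Montricher, Tapia and Thompson (1975) proved existence and uniqueness of this estimator, and Klonias (1982) proved its consistency. Eggermont and LaRiccia (1999) obtained optimal rates by comparison with a kernel estimator. The bandwidth in that comparison has order $(\alpha/n)^{1/2}$, so the familiar bandwidth $n^{-1/5}$ corresponds to $\alpha\asymp n^{3/5}$. Lubecke and Padgett (1984, 1985) extended the estimator to right-censored data on the whole half-line. Gijbels and Klonias (1991) proved consistency of related penalized estimators in the model of Koziol and Green (1976), in Hellinger, $L_p$ and Sobolev distances. Such distances control neither the hazard rate in the tail nor the mean.

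The estimator of Lubecke and Padgett chooses an exponential tail by itself. In this paper we ask whether it chooses the right one. We know of no earlier study of this question. For complete samples the fitted rate tends to infinity whenever $\alpha=o(n)$, even for exponential lifetimes. It turns out that censoring can remove this defect.

We first bound the fitted rate for an arbitrarily censored sample. We then consider random censoring with hazards that have positive finite limits, as specified in Section 2, and obtain necessary and sufficient conditions for consistency of the hazard rate and of the mean. Below the first threshold we also find the size of the error. The fitted rate then diverges if the largest observation is a failure, and is exponentially small if it is censored.

## 2. NOTATION AND BASIC DEFINITIONS

Let $X_i^0$ be lifetimes and $U_i$ censoring times, $i=1,\dots,n$. We observe $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1\{X_i^0\le U_i\}$. An observation with $\Delta_i=1$ is called a failure. We assume that the $X_i$ are positive and distinct and include a failure; in the model below this has probability tending to one.

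Let $T=\max X_i$, and let $\Delta^*$ be the indicator attached to $T$. Let $N(t)$ count the failures in $[0,t]$. Let $Y_j(t)$ count the observations with $X_i>t$ and $\Delta_i=j$, and put $Y=Y_0+Y_1$. Functions with jumps are taken to be right-continuous.

The MPLE is $f=u^2$, where $u$ maximizes

$$J(u)=\sum_i\Delta_i\log u^2(X_i)+\sum_i(1-\Delta_i)\log\int_{X_i}^\infty u^2-4\alpha\int_0^\infty u'^2 \tag{2.1}$$

subject to $u\in H^1(0,\infty)$, $u\ge0$ and $\int u^2=1$. This is problem (4.3) of Lubecke and Padgett (1984). The fitted survival function, hazard rate and mean are

$$S(t)=\int_t^\infty f,\qquad h=f/S,\qquad \mu=\int_0^\infty S.$$

Their true counterparts are $S^o$, $h^o$ and $\mu^o$.

In Sections 4 and 5 we always assume the following.

**(A)** The $X_i^0$ and the $U_i$ are independent random samples with hazard rates $h^o$ and $g$. The function $h^o$ is Lipschitz on $[0,\infty)$ and $g$ is bounded. As $t\to\infty$, $h^o(t)\to a$ and $g(t)\to b$, where $0<a,b<\infty$. The weight $\alpha=\alpha_n$ is nonrandom, with $\alpha\ge1$ and $\alpha/n\to0$.

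Where stated, we also assume

**(B)** $\int_0^\infty|bh^o-ag|\,dt<\infty$.

Condition (A) admits, for example, finite mixtures of exponential laws and gamma laws of shape at least two. Condition (B) holds if the hazards are proportional, or if both $h^o-a$ and $g-b$ are integrable.

Let $\bar G$ be the survival function of $U_i$, and put $y=EY=nS^o\bar G$ and $y_j=EY_j$. Define $t_n$ by $y(t_n)=1$, and set

$$p=\frac a{a+b},\qquad \gamma=(1+p)(2-p),\qquad \epsilon_n=\alpha S^o(t_n),\qquad K_n=\Big(\frac{n^p}{\alpha}\Big)^{1/\gamma}.$$

The symbol $\asymp$ means that a ratio is bounded away from zero and infinity. Under (A), $y_j\asymp y$. Since $h^o-p(h^o+g)=(bh^o-ag)/(a+b)$, condition (B) gives

$$S^o\asymp(y/n)^p,\qquad \bar G\asymp(y/n)^{1-p},\qquad \epsilon_n\asymp\alpha n^{-p}. \tag{2.2}$$

## 3. THE TAIL OF THE MPLE UNDER ARBITRARY CENSORING

No probability model is used in this section. The derivative displayed in the June 1984 report treats the censored terms of (2.1) as point evaluations, so we derive the stationarity equation afresh. That report was later revised, and we claim no novelty for the first proposition.

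**Proposition 3.1.** *The MPLE exists, is unique and is positive. Its hazard rate equals a constant $\rho>0$ on $[T,\infty)$. With*

$$q(t)=\alpha\rho^2+\sum_{\Delta_i=0,\ X_i>t}\frac1{S(X_i)}, \tag{3.1}$$

*we have, for every $\eta\in H^1(0,\infty)$,*

$$4\alpha\int u'\eta'+\int qu\eta=\int\frac\eta u\,dN. \tag{3.2}$$

**Proof:** Replace $\int_{X_i}^\infty u^2$ by $1-\int_0^{X_i}u^2$ and impose only $\int u^2\le1$. Since $\|u\|_\infty^2\le2\|u'\|_2$, a maximizing sequence is bounded in $H^1$. Weak convergence in $H^1$ implies locally uniform convergence, so a maximizer exists. We may replace it by its absolute value.

The multiplier rule gives (3.2), with a multiplier $\lambda\ge0$ in place of $\alpha\rho^2$. Thus $u'(0)=0$, and $u'$ is continuous except at failures. A zero of $u$ would also be a zero of $u'$. The equation $4\alpha u''=qu$ would then force $u$ to vanish at a failure, which is impossible. So $u>0$.

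On $(T,\infty)$ the equation $4\alpha u''=\lambda u$ has a positive square-integrable solution only if $\lambda>0$. Hence $\int u^2=1$, and $f$ decays there at the rate $\rho=(\lambda/\alpha)^{1/2}$.

Finally, the log-likelihood is concave in $f$ and $\int f'^2/f$ is convex. Equality in the latter convexity requires equal logarithmic derivatives, which gives uniqueness. ///

We call $\rho$ the *terminal hazard*. Put

$$z=-f'/f,\qquad \kappa=(q/\alpha)^{1/2},\qquad A=\alpha S,\qquad W=qS=A\kappa^2,$$

$$\Phi=2\alpha zf,\qquad I(t)=\alpha\int_t^\infty z^2f,\qquad \Theta(s,t)=\Big|\int_s^t\kappa\Big|.$$

The functions $\kappa$ and $W$ are nonincreasing. They act as an inverse bandwidth and a fitted number at risk. The distance $\Theta$, and the exponential weights in Lemma 4.1, are borrowed from the decay estimates of Agmon (1982).

We have $z(0)=0$, and $z=\kappa=\rho$ on $[T,\infty)$. By the definition of $h$ and by (3.2),

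$$h'=h(h-z),\qquad 2\,dz=(z^2-\kappa^2)\,dt+\frac{dN}{Ah}, \tag{3.3}$$

$$d\Phi=dN-\alpha(\kappa^2+z^2)f\,dt. \tag{3.4}$$

Also $dW=-qf\,dt+dY_0$. Integrating this and (3.4) over $(t,\infty)$ gives

$$W=Y+\Phi-I. \tag{3.5}$$

In particular, $q(0)=n-I(0)\le n$.

**Lemma 3.2.** *For $0\le s<t$ the following hold.*

(a) $-\kappa(s)-2/(t-s)\le z(t)\le\kappa(t)$.

(b) $\kappa^2\le Y/A+2zh-h^2$, *and* $0\le\kappa-h\le(Y/A)^{1/2}$.

(c) $\Phi(t)\le\sum_{X_i\le t}e^{-\Theta(X_i,t)}$, *and* $-\Phi(t)\le\sum_{X_i>t}e^{-\Theta(X_i,t)}$.

(d) $W\ge Y_0$, *and, if $Y_0(t)>0$,*
$$\frac{q(s)}{q(t)}=\prod_{\Delta_i=0,\ s<X_i\le t}\Big(1+\frac1{W(X_i)}\Big)\le\frac{Y_0(s)}{Y_0(t)}.$$

**Proof:** (a) Follow (3.3) backward from $T$. Between observations the constant $\kappa$ is a solution. At an observation, either $z$ decreases or $\kappa$ increases. Hence $z\le\kappa$. In the forward direction $z$ jumps only upward, and $-\kappa(s)-2/(t-s)$ is a subsolution starting from $-\infty$.

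(b) Since $f(t)=\int_t^\infty zf$, part (a) gives $h\le\kappa$, and the Cauchy–Schwarz inequality gives $I\ge Ah^2$. Divide (3.5) by $A$ to get the first inequality, and use $z\le\kappa$ to get the last.

(c) By (3.4), $d\Phi\le dN-\kappa|\Phi|\,dt$. Multiply by $e^{\Theta(0,\cdot)}$ and integrate over $[0,t]$, or by $e^{-\Theta(0,\cdot)}$ and integrate over $(t,\infty)$.

(d) The bound $W\ge Y_0$ and the product formula follow from (3.1). With $Y_0$ in place of $W$ the product telescopes. ///

For a complete sample $\kappa\equiv\rho$, and (3.3) with $z(0)=0$ gives $z\ge-\rho$. Then $I(0)\le\alpha\rho^2$, so $\rho^2\ge n/(2\alpha)$. This is the defect mentioned in the Introduction.

The next lemma says that where observations are far apart in the distance $\Theta$, a failure contributes only one half to $W$.

**Lemma 3.3.** *Let $D=2W-2Y_0-Y_1$. For $s<t$,*

$$|D(s)-D(t)|\le6\sup_{[s,t]}|\Phi|+2\sum_{s\le X_j\le t}\ \sum_{i\ne j}e^{-\Theta(X_i,X_j)/4}.$$

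**Proof:** We have $d(D-\Phi)=-\mathcal E\,dt$, where $\mathcal E=\alpha(\kappa^2-z^2)f$. On an interval $(r,r')$ free of observations, the functions $v_\pm=(\kappa\pm z)u$ satisfy $v_\pm'=\mp\kappa v_\pm/2$. Moreover $\mathcal E=\alpha v_+v_-$ and $-\Phi'=\alpha(v_+^2+v_-^2)/2$. Expressing both through the values of $v_\pm$ at the midpoint gives

$$\int_r^{r'}|\mathcal E|\le\frac{x}{\sinh x}\,[\Phi(r)-\Phi(r'-)],\qquad x=\Theta(r,r')/2.$$

Split $[s,t]$ at the observations. Each of the two end pieces contributes at most $2\sup|\Phi|$. For consecutive observations $r<r'$, use $x/\sinh x\le2e^{-x/2}$ and Lemma 3.2(c). The contribution of $(r,r')$ is then at most

$$2\sum_{X_i<r'}e^{-\Theta(X_i,r')/4}+2\sum_{X_i>r}e^{-\Theta(X_i,r)/4}.$$

Sum these bounds and add $|\Phi(s)|+|\Phi(t)|$. ///

**Theorem 3.4.** *Let $0\le s<T$, and write $\kappa_s=\kappa(s)$ and $W_s=W(s)$. Then $\rho\le\kappa_s$.*

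(i) *If there is a failure at $x\ge s+1$, then*
$$\rho\ge\frac{\kappa_s^2}{4W_s(\kappa_s+1)}\,e^{-\kappa_s(T-x)}.$$

(ii) *If $\Delta^*=0$, $0<\ell\le T-s$, and $(T-\ell,T)$ contains no observation, then*
$$\rho\le4W_s\kappa_s\exp(-\ell\kappa_sW_s^{-1/2}).$$

**Proof:** The first assertion holds because $\kappa$ is nonincreasing.

(i) The jump of $z$ at $x$ is $1/(2\alpha f(x))$. By Lemma 3.2(a) it is at most $2(\kappa_s+1)$, and also $f(T)\ge f(x)e^{-\kappa_s(T-x)}$. Now use $\rho=\alpha f(T)/A(T)$ and $A(T)\le W_s/\kappa_s^2$.

(ii) Put $\beta=\kappa(T-)$. Lemma 3.2(d) gives $\kappa_sW_s^{-1/2}\le\beta\le\kappa_s$. Since $u'$ is continuous and negative at $T$,

$$f(T-\ell)\ge f(T)\cosh^2(\beta\ell/2)\ge\tfrac14f(T)e^{\beta\ell}.$$

From $h\le\kappa$ we get $\alpha f(T-\ell)\le W_s/\beta$, and (3.1) gives $A(T)\ge\beta^{-2}$. Hence $\rho\le4W_s\beta e^{-\beta\ell}$. ///

## 4. THE MPLE WITHIN THE RANGE OF A RANDOMLY CENSORED SAMPLE

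To apply Theorem 3.4 we must follow $\kappa$ and $W$ almost to the end of the data. Assume (A), and define

$$k=(n\bar G/\alpha)^{1/2},\qquad m=y/k,\qquad\text{so that}\quad m/k=\alpha S^o.$$

Here $1/k$ is the nominal bandwidth, and $m$ is the order of the number of observations per bandwidth. Each $\phi\in\{y,k,m\}$ is nonincreasing and satisfies

$$e^{-C(t-s)}\le\phi(t)/\phi(s)\le Ce^{-c(t-s)},\qquad s\le t. \tag{4.1}$$

Let $\sigma$ be the first time at which $\min(k,m)=1$, and put $y_*=y(\sigma)$. Then $\sigma\to\infty$ and $\sigma\le t_n$.

We now define an event on which the rest of the section is deterministic. Put $\bar h=h^o+k^{-1/3}$. On $[0,\sigma]$ we have $cm^{-1/3}\le\bar h\le C$, because $m/k\ge S^o$ and $h^o\to a$. Extend $M=N-EN$ to an odd function, and let

$$Q(t)=\frac{k(t)}{\bar h(t)m(t)^2}\int_{|s-t|\le1}\frac{[M(s)-M(t)]^2}{(1+k(t)|s-t|)^4}\,ds,$$

$$V_j=\sum_{i\ne j,\ |X_i-X_j|\le1}\big(1+(y_*y(X_j))^{1/2}|X_i-X_j|\big)^{-2}.$$

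For a constant $B$, let $\Omega_n$ be the event that

$$|Y_j-y_j|\le By^{2/3}\ \text{ on }[0,t_n],\quad j=0,1, \tag{4.2}$$

$$\int_0^{\sigma-1}m^{7/6}Q^2\le B, \tag{4.3}$$

$$\sum_{\sigma\le X_j\le t_n-1}V_j/y(X_j)\le B. \tag{4.4}$$

Up to a null set, $\Omega_n$ is determined by the pairs $(\min(X_i,t_n),\Delta_i)$. Its probability is arbitrarily close to one for large $B$, uniformly in large $n$. This follows from (4.1), Markov's inequality and three moment bounds.

- The process $Y_j/y_j$ is a martingale in $t$. Doob's inequality gives $E\sup_{[l,l+1]}|Y_j-y_j|^2\le Cy(l)$, and the sum of $y(l)^{-1/3}$ over integers $0\le l\le t_n$ is bounded.
- For $t\le\sigma-1$ and $|s-t|\le1$, the binomial fourth moment gives $(E[M(s)-M(t)]^4)^{1/2}\le Cm(t)(1+k(t)|s-t|)$. By Minkowski's inequality, $EQ^2\le C(\bar hm)^{-2}\le Cm^{-4/3}$.
- We have $E(V_j\mid X_j)\le C(y(X_j)/y_*)^{1/2}$. Hence the sum in (4.4) has mean at most $C\int_\sigma^\infty(y/y_*)^{1/2}\le C$.

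For the rest of this section the sample lies in $\Omega_n$ and $n$ is large. Constants may depend on $h^o$, $g$ and $B$, but not on $n$ or the sample.

By (4.2) there is $L_0\ge1$ such that, with $\bar t=t_n-L_0$, we have $Y_0\asymp Y\asymp y$ on $[0,\bar t+1]$. Lemma 3.2(d) gives

$$1\le q(s)/q(t)\le e^{C(t-s)}\big(1+Cy(t)^{-1/3}\big),\qquad s\le t\le\bar t+1. \tag{4.5}$$

Thus, for $t\le\bar t$,

$$\Theta(s,t)\ge\kappa(t)(t-s)\ \ (s\le t),\qquad \Theta(s,t)\ge c\kappa(t)\min(s-t,1)\ \ (s\ge t). \tag{4.6}$$

At most $Ce^{Cr}(ry(t)+y(t)^{2/3})$ observations lie within distance $r$ of such a $t$. Sum the exponential weights by parts against this bound, and use Lemma 3.2(c) and (3.5). We obtain a constant $\kappa_0$ such that, at every $t\le\bar t$ with $\kappa(t)\ge\kappa_0$,

$$|\Phi|\le C\Big(\frac y\kappa+y^{2/3}\Big),\qquad W+I\le Cy,\qquad \sum_{|X_i-t|>1}e^{-\Theta(X_i,t)/4}\le\frac{Cy}\kappa. \tag{4.7}$$

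**Lemma 4.1.** *For each $\Gamma\ge1$ there are $L_\Gamma$ and $C_\Gamma$ with the following property. Suppose that $t\le\sigma-L_\Gamma$ and $\Gamma^{-1}\le\kappa(t)/k(t)\le\Gamma$. Let $J_t=\{s\ge0:|s-t|\le1/k(t)\}$. Then*

$$\sup_{s\in J_t}\Big[\Big(\frac{f(s)q(t)}{y(t)}\Big)^{1/2}-\bar h(t)^{1/2}\Big]^2+\frac{k(t)}{y(t)}\int_{J_t}\alpha z^2f\le C_\Gamma\big(k(t)^{-1/3}+Q(t)\big).$$

**Proof:** Here $k,\kappa,y,\bar h$ denote values at $t$. Taking $L_\Gamma$ large makes $k$ large and $t\le\bar t$. Reflect the data and $u$ about zero, so that (3.2) holds on the real line.

Put $\delta=k^{-1/3}$, $r=k^{-1/2}$ and $\nu=\bar hy$. For $|s-t|\le r$, (4.5) and $y\ge k$ give $q(s)/q(t)=1+O(\delta)$. The density of $EN$ there is $\nu(1+O(\delta/\bar h))$.

Write $u=\bar u(1+\xi)$, where $\bar u^2=\nu/q(t)$, and define

$$\omega(s)=e^{-\kappa|s-t|/8},\qquad \omega_0=e^{-\kappa r/8},\qquad \chi=(\omega-\omega_0)_+,\qquad \psi=\chi\xi.$$

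Take $\eta=\bar u\chi^2\xi$ in (3.2), divide by $\nu$, and use $\xi/(1+\xi)\le\xi$. After integrating the term in $dM$ by parts, we get

$$\frac4{\kappa^2}\int(\psi'^2-\chi'^2\xi^2)+\frac12\int\psi^2\le\frac{C\delta}{\bar h}\int\chi|\psi|+\frac1\nu\int|(\chi\psi)'|\,|M(s)-M(t)|\,ds.$$

All integrals are over $|s-t|\le r$. There $4\chi'^2\xi^2/\kappa^2\le(\psi^2+\omega_0^2\xi^2)/8$. Also, by (4.7),

$$\int\xi^2\le2r+2W((t-r)_+)/\nu\le C/\bar h.$$

Applying the Cauchy–Schwarz inequality to the two terms on the right gives

$$\int\Big(\frac{\psi'^2}{\kappa^2}+\psi^2\Big)\le C\Big[\frac{\omega_0^2}{\bar h}+\frac{\delta^2}{\bar h^2\kappa}+\frac{\kappa^2}{\nu^2}\int\omega^2[M(s)-M(t)]^2ds\Big].$$

Multiply by $\bar hk$ and use $\bar h\ge\delta$. This yields

$$\bar h\int(\psi'^2/k+k\psi^2)\le C_\Gamma(\delta+Q(t)).$$

The left side bounds $\bar h\sup\psi^2$. On $J_t$ we have $\chi\ge c_\Gamma$ and $|\xi'|\le C_\Gamma(|\psi'|+k|\psi|)$. The squared bracket in the statement is $\bar h\xi^2$, and $\alpha z^2f=4\bar hy\xi'^2/\kappa^2$. Both bounds follow. ///

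Write $\|\phi\|_{s,t}=\sum_l\sup_{[l,l+1]\cap[s,t]}|\phi|$, the sum being over integers $l$. By (4.1), every positive measure $\pi$ on $[s,\infty)$ satisfies

$$\big\|\pi[\,\cdot\,,\infty)/y\big\|_{s,t}\le C\int d\pi/y. \tag{4.8}$$

We also have, for $1/2\le\theta\le1$ and $s\le t\le\bar t$,

$$\Big|\log\frac{q(s)}{q(t)}-\frac1\theta\int_s^tg\Big|\le C\|W/y-\theta\|_{s,t}+Cy(t)^{-1/3}. \tag{4.9}$$

To see this, take logarithms in Lemma 3.2(d). Since $W\ge cy$,

$$|\log(1+1/W)-1/(\theta y)|\le C(|W/y-\theta|+1/y)/y.$$

A unit interval contains at most $Cy$ observations. Finally, integration by parts and (4.2) give $-\int_{(s,t]}dY_0/y=\int_s^tg+O(y(t)^{-1/3})$.

**Proposition 4.2.** *For every $\eta>0$ there is $L$ such that $\kappa/k$, $W/y$ and $S/S^o$ are within $\eta$ of one on $[0,\sigma-L]$.*

**Proof:** Put $\Lambda=\log(\kappa^2/k^2)=\log(q/(n\bar G))$. Since $Y_0(0)\le q(0)\le n$, we have $|\Lambda(0)|\le C$. Let $\tau$ be the smaller of $\sigma-L$ and $\inf\{t:|\Lambda(t)|>1\}$.

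Fix $\ell\ge1$ and take $L\ge\ell+L_0+2$. By (4.5), $|\Lambda|\le C_\ell$ on $[0,\tau+\ell+1]$, with $C_\ell$ independent of $L$. For large $L$, Lemma 4.1 and (4.7) therefore apply throughout that interval.

A point $s$ belongs to $J_t$ whenever $s\le t\le s+1/k(s)$. Integrating Lemma 4.1 in $t$, and using (4.1), (4.3) and the Cauchy–Schwarz inequality, we get

$$\int_0^{\tau+\ell}\frac{\alpha z^2f}y\le C_\ell\int_0^{\tau+\ell+1}(k^{-1/3}+Q)\le C_\ell e^{-cL}.$$

Moreover $I(\tau+\ell)\le Cy(\tau+\ell)$, with $C$ independent of $\ell$. Hence (3.5), (4.2), (4.7) and (4.8) give

$$\|W/y-1\|_{0,\tau}\le C_\ell e^{-cL}+Ce^{-c\ell}.$$

Since $\Lambda(0)=\log(W(0)/y(0))$, (4.9) with $\theta=1$ gives a bound of the same form for $\sup_{[0,\tau]}|\Lambda|$. Choose first $\ell$ and then $L$ to make these bounds small. Right-continuity forces $\tau=\sigma-L$. Finally, $S/S^o=e^{-\Lambda}W/y$. ///

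**Proposition 4.3.** *Suppose that $\epsilon_n$ has a finite limit, and put $s=t_n-L$ with $L$ fixed and sufficiently large. Then $W(s)\le C$. If (B) holds, then also $\kappa(s)\asymp K_n$. The constants may depend on $L$ and on the limit.*

**Proof:** We have $k(t_n)=\epsilon_n^{-1/2}$ and $m(t_n)=\epsilon_n^{1/2}$. If the limit is positive, then $t_n-\sigma$ is bounded, and Proposition 4.2 and (2.2) give both claims.

Suppose that $\epsilon_n\to0$. Then $m(\sigma)=1$ and $k(\sigma)=y_*\to\infty$, so $\sigma<s$. Proposition 4.2 and (4.5) give $\kappa(\sigma)\asymp y_*$. By Lemma 3.2(d),

$$\kappa\ge c(y_*y)^{1/2}\quad\text{on }[\sigma,s].$$

In particular $\kappa\ge\max(\kappa_0,cy)$ there. By (4.7), $|\Phi|\le Cy^{2/3}$ and $W\le Cy$ on $[\sigma,s]$. This proves the first claim.

For $X_j\in[\sigma,s]$, (4.6) and (4.7) give

$$\sum_{i\ne j}e^{-\Theta(X_i,X_j)/4}\le CV_j',\qquad V_j'=V_j+(y(X_j)/y_*)^{1/2}.$$

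By (4.2) and (4.4), the sum of $V_j'/y(X_j)$ over these $j$ is bounded. For $t\in[\sigma,s]$, Lemma 3.3 gives

$$|D(t)|\le Cy(s)+Cy(t)^{2/3}+C\sum_{t\le X_j\le s}V_j'.$$

Thus $\|D/y\|_{\sigma,s}\le C$ by (4.8). Now

$$W=Y-\tfrac12Y_1+\tfrac12D,\qquad y_1(t)-py(t)=\frac1{a+b}\int_t^\infty(bh^o-ag)y.$$

So (B), (4.2) and (4.8) imply $\|W/y-(1-p/2)\|_{\sigma,s}\le C$. From (4.9) and (2.2),

$$2\log\frac{\kappa(\sigma)}{\kappa(s)}=\frac{1-p}{1-p/2}\log y_*+O(1).$$

Therefore $\kappa(s)\asymp y_*^{1/(2-p)}$. It remains to note that $1=m(\sigma)^2=y_*\alpha S^o(\sigma)\asymp\alpha n^{-p}y_*^{1+p}$. ///

## 5. THRESHOLDS FOR THE HAZARD RATE AND THE MEAN LIFE

Under (A), for every real $x$,

$$y_1(t_n+x)\to pe^{-(a+b)x},\qquad y_0(t_n+x)\to(1-p)e^{-(a+b)x}.$$

The failures and the censored observations, centered at $t_n$, therefore converge to independent Poisson processes with these mean numbers of points above $x$. In particular, $P(\Delta^*=0)\to1-p$. Maller and Resnick (2020) study such limits in greater generality.

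**Theorem 5.1.** *Under (A) the following are equivalent:*

(i) $\sup_{t\ge0}|h(t)-h^o(t)|\to0$ *in probability;*

(ii) $\rho\to a$ *in probability;*

(iii) $\alpha S^o(t_n)\to\infty$.

*If (B) also holds, they are equivalent to $\alpha n^{-p}\to\infty$.*

**Proof:** The last assertion is (2.2), and (i) implies (ii) on letting $t\to\infty$.

Suppose that (iii) fails, and pass to a subsequence on which $\epsilon_n$ has a finite limit. The event $Y(t_n)=Y_0(t_n)=1$ has limiting probability $(1-p)/e$. Fix $B$ so that its intersection with $\Omega_n$ has probability bounded away from zero. This intersection is determined by the pairs $(\min(X_i,t_n),\Delta_i)$. On it, the conditional probability of $T>t_n+x$ given these pairs is $y_0(t_n+x)/y_0(t_n)\to e^{-(a+b)x}$.

Apply Theorem 3.4(ii) with $\ell=x$ and with $s$ as in Proposition 4.3. For each $x>0$ we obtain an event within $\Omega_n$, of probability bounded away from zero, on which

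$$\Delta^*=0,\qquad \rho\le C\kappa(s)e^{-cx\kappa(s)}\le C/(cx). \tag{5.1}$$

The constants do not depend on $x$. Taking $x$ large shows that (ii) fails.

Now assume (iii). Then $m/k\ge\epsilon_n$ on $[0,\sigma]$, so $k(\sigma)=1$ and $\alpha S^o(\sigma)=y_*\to\infty$. Add to $\Omega_n$ the condition $Y\le By$ on $[0,\infty)$. By Doob's inequality this removes probability at most $1/B$. Fix any sequence of samples in these events. It suffices to show that each of its subsequences has a further subsequence along which $\sup|h-h^o|\to0$.

*Step 1: times before $\sigma$.* For $s\le\sigma-L$, (4.3) and $k\le m$ provide $t\in[s,s+1/k(s)]$ with $Q(t)^2\le Cm(s)^{-1/6}$. Apply Lemma 4.1 at $t$, and use $h=fq/W$, (4.5) and Proposition 4.2. It follows that for each $\eta>0$ there is $L$ such that, for large $n$,

$$|h-h^o|\le\eta\quad\text{on }[0,\sigma-L]. \tag{5.2}$$

*Step 2: times near $\sigma$.* Move the origin to $\sigma$. By Proposition 4.2 and Lemma 3.2, the functions $\kappa$, $z$ and $h$ are bounded on compact sets, uniformly in large $n$. By (3.3), $\log h$ is uniformly Lipschitz there. In view of (5.2) and Proposition 4.2, a subsequence of $h$ and $A/y_*$ converges locally uniformly to positive limits.

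By (4.2), both $Y/A$ and $y/A$ then converge to a positive function $w$. The integrals of $dN/A$ and $-dY_0/A$ converge locally uniformly to those of $aw\,dt$ and $bw\,dt$. Using $d\kappa^2=dY_0/A$ and (3.3), we may arrange that $\kappa$ and $z$ converge locally uniformly as well. In this step only, the same letters denote the limits. On the real line they satisfy

$$h'=h(h-z),\qquad 2z'=z^2-\kappa^2+aw/h,$$
$$(\kappa^2)'=-bw,\qquad w'=(h-a-b)w.$$

By (5.2), $h(-\infty)=a$. Lemma 3.2 gives $h\le\kappa$, $z\le\kappa$ and

$$v:=\kappa^2-w\le2zh-h^2=h^2-2h'. \tag{5.3}$$

We first show that $h\ge a$. Otherwise there is a point with $h<a$ and $h'<0$, and there $z>h$. By (5.3),

$$2z'\ge(z-h)^2+w(a/h-1).$$

From that point on, $h$ decreases and $z$ increases at a rate bounded away from zero. This contradicts $z\le\kappa$, since $\kappa$ is nonincreasing.

Hence $v'=(a-h)w\le0$. Since $h(-\infty)=a$, the derivative $h'$ tends to zero along some sequence going to $-\infty$. So (5.3) gives $v\le a^2$ everywhere. On the other hand, $v\ge h^2-w\ge a^2-w$, and $w$ is integrable at $+\infty$ because $(\kappa^2)'=-bw$. Monotonicity now gives $v\equiv a^2$. Consequently

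$$h\equiv a,\qquad w(t)=w(0)e^{-bt},\qquad \kappa^2=a^2+w.$$

*Step 3: times after $\sigma$.* Return to the original origin, and let $\eta$ satisfy $a^2+\eta<(a+b/2)^2$. By Step 2 there is $R$ such that, at $s=\sigma+R$ and for large $n$ in the subsequence,

$$|\kappa(s)^2-a^2|<\eta,\qquad y(s)/A(s)<\eta.$$

On $[s,\infty)$ we have $h\le\kappa(s)\le a+b/2$ and $h^o+g\ge a+3b/4$. Thus $Y(t)/A(t)\le B\eta e^{-b(t-s)/4}$ there, and

$$\kappa(s)^2-\rho^2\le\sum_{X_i>s}\frac1{A(X_i)}=\frac{Y(s)}{A(s)}+\int_s^\infty\frac{hY}A\le C\eta.$$

Lemma 3.2(b) gives $\rho-(Y/A)^{1/2}\le h\le\kappa(s)$ on $[s,\infty)$. Hence $|h-a|\le C\eta^{1/2}$ there. The three steps cover $[0,\infty)$, which proves (i). ///

Below the threshold, the single indicator $\Delta^*$ decides the direction of the error.

**Theorem 5.2.** *Assume (A), (B) and $\alpha n^{-p}\to0$. For every $\eta>0$ there is $C$ such that, for large $n$, with probability at least $1-\eta$,*

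$$K_n/C\le\rho\le CK_n\quad\text{if }\Delta^*=1,$$

$$K_n/C\le\log(1/\rho)\le CK_n\quad\text{if }\Delta^*=0.$$

**Proof:** Choose $B$ and then $L$ large, and put $s=t_n-L$. By the Poisson limit, the following hold together with probability at least $1-\eta$: the event $\Omega_n$ occurs, there is a failure beyond $s+1$, $T\le t_n+L$, and the two largest observations differ by at least $1/L$.

Proposition 4.3 gives $W(s)\le C$ and $\kappa(s)\asymp K_n$. Theorem 3.4 then yields

$$\begin{aligned}cK_n&\le\rho\le CK_n&&\text{if }\Delta^*=1,\\ cK_ne^{-CK_n}&\le\rho\le CK_ne^{-cK_n}&&\text{if }\Delta^*=0.\end{aligned} \tag{5.4}$$

Since $K_n\to\infty$, the theorem follows. ///

The proof of (5.4) also applies when $\epsilon_n$ has a positive finite limit, in which case $K_n\asymp1$.

**Theorem 5.3.** *Assume (A) and (B). Then $\mu\to\mu^o$ in probability if and only if*

$$\alpha n^{-p}(\log n)^{(1+p)(2-p)}\to\infty. \tag{5.5}$$

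*Whether or not (5.5) holds, $\Delta^*(\mu-\mu^o)\to0$ in probability. If the expression in (5.5) tends to zero, then on $\{\Delta^*=0\}$ the quantity $\log\mu$ has exact order $K_n$, in the sense of Theorem 5.2.*

**Proof:** Condition (5.5) says that $K_n=o(\log n)$. By passing to subsequences, we may assume that $\epsilon_n$ converges in $[0,\infty]$. If the limit is infinite, then (5.5) holds, and $\mu\to\mu^o$ by Theorem 5.1 and dominated convergence, since $a>0$.

Suppose the limit is finite. Then $m(\sigma)\asymp1$, and (2.2) gives

$$S^o(\sigma)^{1+1/p}\asymp m(\sigma)^2/(n\alpha)\le C/n.$$

By Proposition 4.2, the integrals of $S$ and $S^o$ over $[0,\sigma-L]$ differ by at most $\eta\mu^o$. Beyond $\sigma-L$ we have $S\le C_Ln^{-p/(1+p)}$. Also $T\to\infty$ in probability and $T=O_P(\log n)$. Therefore $\int_0^TS\to\mu^o$ in probability, and

$$\mu=\mu^o+o_P(1)+S(T)/\rho,\qquad S(T)=O_P(n^{-p/(1+p)}). \tag{5.6}$$

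By (5.4), the term $S(T)/\rho$ is negligible on $\{\Delta^*=1\}$. If $K_n=o(\log n)$, it is also negligible on $\{\Delta^*=0\}$. This proves sufficiency and the second assertion.

When $\Delta^*=0$, (3.1) gives $1/S(T)\le q(0)\le n$. Hence

$$1/(n\rho)\le\mu\le T+1/\rho. \tag{5.7}$$

If (5.5) fails, then $K_n\ge c\log n$ along a subsequence. In (5.1) we have $\kappa(s)\asymp K_n$, so a large fixed $x$ gives $\rho\le n^{-2}$. Thus $\mu\ge n$ with probability bounded away from zero, which proves necessity. If $K_n/\log n\to\infty$, then (5.7) and Theorem 5.2 give the last assertion. ///

For proportional hazards, (B) holds and $1-p$ is the probability that an observation is censored. Theorems 5.1 and 5.3 then specialize as follows.

**Corollary 5.4.** *Assume (A), with $g$ a positive multiple of $h^o$, and let $\alpha\asymp n^{3/5}$. The fitted hazard is uniformly consistent on $[0,\infty)$ if and only if $P(\Delta_1=0)>2/5$. The fitted mean is consistent if and only if $P(\Delta_1=0)\ge2/5$.*

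For example, take exponential lifetimes and censoring times with 20 percent censoring, and $\alpha\asymp n^{3/5}$. On an event of probability tending to $1/5$, the logarithm of the fitted mean life has order $n^{5/54}$.

## 6. CONCLUSION

Under (A) we have found exactly which penalty weights make the tail chosen by the first MPLE of Good and Gaskins consistent. Censoring widens the nominal bandwidth $(\alpha/(n\bar G))^{1/2}$ as time increases. The extrapolation succeeds precisely when this bandwidth reaches order one while the number at risk still tends to infinity.

Under (A) and (B) we have also found the threshold for the mean life. In its logarithmic exponent, the factor $1+p$ locates the time at which a bandwidth contains about one observation. The factor $2-p$ arises because failures after that time receive half weight.

These thresholds are asymptotic properties of this estimator and are not lower bounds for other methods. We have not treated bounded follow-up, hazards tending to zero or infinity, data-dependent penalty weights, or the limiting distribution of $\rho$.
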